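# One model for all cutoffs of NDCG@k in extreme multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In extreme multi-label classification (XMLC) one model is usually evaluated by NDCG@k at several cutoffs $k$. Jasinska and Dembczyński showed that the Bayes optimal ranking changes with $k$. In this paper we determine how many outputs a model trained with a convex loss needs in order to serve all cutoffs $k\le K$ under arbitrary label dependence. For $m>K$ labels, exact optimality takes exactly $K(m-1)$ outputs, so the cutoffs share nothing. For relative error $\varepsilon$, the answer is $\Theta(m\min\{K,\varepsilon^{-1/2}\})$. The optimal construction estimates quantiles and expectile-like statistics of the label count, and weighted marginal probabilities cannot match it. For graded labels with gains up to $G$ and large $K$, the answer becomes $\Theta(m\varepsilon^{-1}\log G)$. Finally, if one random ranking must serve all cutoffs, it loses a factor of at most 2 for binary labels, while the optimal factor for graded labels is $(1+o(1))\log_2\log_2\min\{G,K\}$.

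## 1 Problem statement

An instance $\boldsymbol x$ has a random label vector $\boldsymbol y\in\mathcal Y=\Gamma^m$, where $m\ge2$ and $\Gamma\subseteq\{0\}\cup[1,G]$ is a finite set of gains. Unless we speak of graded labels, $\Gamma=\{0,1\}$, $G=1$, and $|\boldsymbol y|$ is the number of relevant labels. We fix $\boldsymbol x$ and write $\mathbf P$ for the conditional distribution of $\boldsymbol y$, on which we make no assumptions.

A *convex surrogate of dimension $D$* is a function $\psi:\mathcal Y\times\mathcal C\to[0,\infty)$, where $\mathcal C\subseteq\mathbb R^D$ is convex and each $\psi(\boldsymbol y,\cdot)$ is convex. A point $\boldsymbol u\in\mathcal C$ is the vector of scores that a model outputs for $\boldsymbol x$. The conditional risk, its infimum, and the surrogate regret are
$$L(\boldsymbol u|\mathbf P)=\mathbb E\,\psi(\boldsymbol y,\boldsymbol u),\qquad L^*(\mathbf P)=\inf_{\boldsymbol u}L(\boldsymbol u|\mathbf P),\qquad R=L(\boldsymbol u|\mathbf P)-L^*(\mathbf P).$$
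At prediction time a cutoff $k\le K$ is given, where $K\le m$, and a *decoder* turns the scores into a ranking $\sigma_k(\boldsymbol u)$. Decoders are arbitrary and may be randomized. We ask for the smallest $D$ with which all these rankings can be nearly optimal.

## 2 Performance measures

Let $w_r=1/\log_2(r+1)$ and $W_k=\sum_{r\le k}w_r$. Let $y_{(1)}\ge y_{(2)}\ge\cdots$ be the sorted gains. For a ranking $\sigma$,
$$NDCG@k(\boldsymbol y,\sigma)=N_k(\boldsymbol y)\sum_{r\le k}w_ry_{\sigma(r)},\qquad N_k(\boldsymbol y)=\Big(\sum_{r\le k}w_ry_{(r)}\Big)^{-1},$$
with $N_k(\boldsymbol 0)=0$. The expected value is
$$U_k(\sigma|\mathbf P)=\sum_{r\le k}w_r\Delta_{\sigma(r)}(k),\qquad \Delta_j(k)=\mathbb E[y_jN_k(\boldsymbol y)].$$
Its maximum $U_k^*(\mathbf P)$ is attained by sorting the values $\Delta_j(k)$ [6, 11]. We omit $\mathbf P$ when it is clear.

For binary labels, put $\theta_k=1/W_k$. Then
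$$N_k(\boldsymbol y)=\max\{\theta_k,\theta_{|\boldsymbol y|}\}\qquad(\boldsymbol y\ne\boldsymbol 0),\tag{1}$$
and $\Delta_j(1)$ is the marginal probability $\eta_j=\mathbf P(y_j=1)$.

Two facts hold for all gains:
$$\Delta_j(k)\text{ is nonincreasing in }k,\qquad W_k\Delta_j(k)\text{ is nondecreasing in }k,\tag{2}$$
$$\Delta_j(k)\le G\,\Delta_j(1)/W_k+\Delta_j(K)\qquad(k\le K).\tag{3}$$
Both can be checked for each $\boldsymbol y\neq\boldsymbol 0$ separately. For (2), note that $1/(W_kN_k)$ is a weighted average of the $k$ largest gains. For (3), we have $N_k\le1/W_k\le GN_1/W_k$ if $\boldsymbol y$ has at least $k$ nonzero entries, and $N_k=N_K$ otherwise.

A surrogate with its decoders is *$\varepsilon$-calibrated* if, for every $\mathbf P$ and every $k\le K$,
$$L(\boldsymbol u_n|\mathbf P)\to L^*(\mathbf P)\quad\Longrightarrow\quad\liminf_n U_k(\sigma_k(\boldsymbol u_n))\ge(1-\varepsilon)U_k^*.$$
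For randomized decoders, $U_k$ is averaged over their randomness. Let $D_\Gamma(m,K,\varepsilon)$ be the smallest dimension of an $\varepsilon$-calibrated surrogate. We drop $\Gamma$ for binary labels. For $\varepsilon=0$ this is the convex calibration dimension of [10], applied to $K$ measures at once.

## 3 Bayes optimal predictions for all cutoffs

It is shown in [6] that sorting by $\eta_j$ is optimal at every cutoff when the labels are conditionally independent. An example in the same paper shows that in general the optimal first label for $k=1$ may differ from that for $k=2$. In fact, the optimal predictions for different cutoffs do not constrain one another at all.

**Theorem 1.** *Let $K<m$. For each $k\le K$ choose any ordered list of $k$ distinct labels. There is a distribution under which, for every $k$, the $k$-th list is the unique optimal top-$k$ list. Moreover, $D(m,K,0)=K(m-1)$.*

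The proof is given in Appendix B. One cutoff can be served with $m-1$ scores. For exact optimality, therefore, no convex surrogate is smaller than $K$ separate models.

## 4 Approximating the Bayes optimal predictions

### 4.1 Binary labels

Once a small error is allowed, the dimension stops growing with $K$. The following is our main result.

**Theorem 2.** *For all $m\ge2$, $1\le K\le m$ and $0<\varepsilon<1/2$,*
$$D(m,K,\varepsilon)=\Theta\big(m\min\{K,\varepsilon^{-1/2}\}\big),$$
*with absolute constants.*

The lower bound is proved in Appendix D. It covers every convex surrogate, including nonsmooth ones and those that mix labels through an embedding. The bounds of [10], and their recent applications to the F-measure and the Jaccard measure [12, 13], concern exact calibration. Approximately calibrated surrogates for the Jaccard measure are constructed in [13], where matching lower bounds are left open. We obtain our lower bound from the Borsuk–Ulam theorem, in the manner of nonlinear widths [2].

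For the upper bound, fix an integer $d\ge1$. Put $\lambda_i=(i/d)^2$ for $i=0,\dots,d$, and $V=\theta_{|\boldsymbol y|}$. Each label $j$ has its own $2d+1$ scores $p,a_1,\dots,a_d,q_1,\dots,q_d\in[0,1]$. The surrogate is $\psi=\sum_j\psi_j$, where
$$\psi_j=(p-y_j)^2+y_j\sum_{i=1}^d\Big[\varphi_i(a_i,V)+(V-q_i)_++\lambda_iq_i\Big],\tag{4}$$
$$\varphi_i(a,V)=1+\int_0^a\big(b-\max\{(1-\lambda_i)b,V\}\big)\,db.$$
The terms in $q_i$ are quantile losses [7]. The functions $\varphi_i$ are convex and piecewise quadratic, like expectile losses [9]. The $2d$ additional scores of a label are trained only on its positive examples, which suits the sparse label vectors of XMLC.

To decode label $j$ at a point $\theta\in[0,1]$, put $e_i=(1-\lambda_i)a_i$. Choose $i$ with the largest $e_i\le\theta$, which is possible since $e_d=0$. Define
$$\hat S(x)=\sum_{l=1}^d(\lambda_l-\lambda_{l-1})[\![x<q_l]\!],\qquad \hat f(\theta)=a_i+\int_{e_i}^{\theta}(1-\hat S(x))\,dx.$$
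The ranking $\sigma_k$ sorts the values $\hat\Delta_j(k)=p\,\hat f(\theta_k)$, each computed in $O(d)$ operations.

**Theorem 3.** *For the surrogate (4), every distribution, every score vector with surrogate regret $R$, and every $k\le m$,*
$$U_k^*-U_k(\sigma_k)\le\frac{18}{d^2}\,U_k^*+16\,d\sqrt{W_kR}.$$

The proof is given in Appendix C. By Jensen's inequality, the bound remains true when the utilities and $R$ are averaged over $\boldsymbol x$. The upper bound of Theorem 2 follows by using either $d=\lceil\sqrt{18/\varepsilon}\,\rceil$ or $K$ separate models.

The scores $a_i$ give values of the convex function $\theta\mapsto\mathbb E[\max\{\theta,V\}\mid y_j=1]$, and the scores $q_i$ give its slopes. Both are taken at points that adapt to the distribution. The rate $d^{-2}$ for adaptive approximation of convex curves is classical [3]. Here the adaptation is carried out by one fixed convex loss, and the error is relative and uniform in $k$.

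### 4.2 Weighted marginal probabilities

The quantities $\eta_j$ and $\Delta_j(k)$ studied in [6] are marginal probabilities weighted by a function of $|\boldsymbol y|$. Statistics of this kind cannot attain the rate of Theorem 2.

**Theorem 4.** *Fix functions $g_1,\dots,g_d$ and $0<\varepsilon<1/2$. Suppose that a rule sees only $k$ and the $md$ numbers $\mathbb E[y_jg_l(|\boldsymbol y|)]$, and attains $(1-\varepsilon)U_k^*$ for all distributions and all $k\le K$. Then $d=\Omega(\min\{K,\varepsilon^{-2/3}\})$.*

The proof is given in Appendix D. The exponent $2/3$ comes from Gopalan et al. [4], whose work is the closest to ours. They show that approximating all convex Lipschitz functions on $[0,1]$ by a fixed linear basis takes $\tilde\Theta(\varepsilon^{-2/3})$ functions. Their construction also combines anchor values with approximate slopes. Theorem 4 is the counterpart of their lower bound for NDCG, and Theorem 3 shows that nonlinear statistics go below it.

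### 4.3 Graded labels

A third relevance grade changes the exponent.

**Theorem 5.** *Let $G\ge2$, $\{0,1,G\}\subseteq\Gamma$ and $0<\varepsilon\le1/36$. Then $D_\Gamma(m,K,\varepsilon)=O(m\varepsilon^{-1}\log G)$ for all $K\le m$. There is $K_0=K_0(G,\varepsilon)$ such that, for $K_0\le K\le m$,*
$$D_\Gamma(m,K,\varepsilon)=\Theta(m\varepsilon^{-1}\log G).$$
*The constants are absolute.*

The proof is given in Appendix E.

### 4.4 A single ranking

The cutoff may be unknown even at prediction time. Let $\rho(G,K)$ be the infimum of the factors $\rho$ with the following property: for every $m\ge K$, every $\Gamma\subseteq\{0\}\cup[1,G]$ and every $\mathbf P$, some random ranking $\sigma$ has $\mathbb E\,U_k(\sigma)\ge U_k^*/\rho$ for all $k\le K$.

**Theorem 6.** *We have $\rho(G,K)\le G+1$. For binary labels, a fair coin toss between sorting by $\eta_j$ and sorting by $\Delta_j(K)$ attains half of the optimum at every cutoff $k\le K$.*

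*Proof.* Fix $k$ and put
$$A=\max_\sigma\sum_{r\le k}w_r\Delta_{\sigma(r)}(1)/W_k,\qquad B=\max_\sigma\sum_{r\le k}w_r\Delta_{\sigma(r)}(K).$$
By (2), sorting by $\Delta_j(1)$ gives $U_k\ge A$, and sorting by $\Delta_j(K)$ gives $U_k\ge B$. By (3), $U_k^*\le GA+B$. Choose the first ranking with probability $G/(G+1)$ and the second otherwise. □

For graded labels the factor is unbounded, but it grows very slowly.

**Theorem 7.** *Let $H=\min\{G,K\}$. As $H\to\infty$,*
$$\rho(G,K)=\log_2\log_2H+O(\log\log\log H).$$
*The lower bound uses only three grades. A deterministic ranking attains the factor $O(\log\log(H+3))$, which is a constant for binary labels.*

The proof is given in Appendix F. Its upper bound uses the doubling idea familiar from incremental maximization [1].

### 4.5 Remaining cases

We have not determined the exact value of $\rho(1,K)$, or the dimension for graded labels when $K<K_0$. Since $U_k^*\le1$, our upper bounds on the dimension also hold for additive error $\varepsilon$. The lower bounds concern relative error.

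## A Two tools for lower bounds

**Lemma 1.** *Suppose that an $\varepsilon$-calibrated surrogate has dimension $D<n$. Let $\boldsymbol z\mapsto\mathbf P_{\boldsymbol z}$ be continuous on $[-1,1]^n$. Then some $\boldsymbol z$ has at least $n-D$ coordinates equal to $\pm1$ and satisfies, for all $k\le K$,*
$$(1-\varepsilon)\big(U_k^*(\mathbf P_{\boldsymbol z})+U_k^*(\mathbf P_{-\boldsymbol z})\big)\le\max_\sigma\big(U_k(\sigma|\mathbf P_{\boldsymbol z})+U_k(\sigma|\mathbf P_{-\boldsymbol z})\big).\tag{5}$$

*Proof.* Since $\mathcal Y$ is finite, $\mathbf P_i\to\mathbf P$ implies $\mathbf P\le(1+o(1))\mathbf P_i$ coordinatewise. As $\psi\ge0$,
$$L(\boldsymbol u|\mathbf P)\le(1+o(1))L(\boldsymbol u|\mathbf P_i)\quad\text{uniformly in }\boldsymbol u.\tag{6}$$
Thus $L^*$ is lower semicontinuous. For $\delta>0$, the sets $\{\mathbf P:L(\boldsymbol u|\mathbf P)<L^*(\mathbf P)+\delta\}$, $\boldsymbol u\in\mathcal C$, form an open cover of the simplex. Take a finite subcover and average the corresponding points $\boldsymbol u$ with a subordinate partition of unity. This gives a continuous map $\boldsymbol u_\delta(\mathbf P)$, whose surrogate regret is below $\delta$ by convexity.

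We next use the sign patterns of the Hobby–Rice theorem [5]. Let $\boldsymbol\xi$ lie on the unit sphere of $\mathbb R^{D+1}$. Cut $[0,n]$ into consecutive intervals of lengths $n\xi_i^2$, and give the $i$-th interval the sign of $\xi_i$. Let $z_t(\boldsymbol\xi)$ be the integral of this sign function over $[t-1,t]$. The map $\boldsymbol z(\boldsymbol\xi)$ is continuous and odd. There are $D$ cuts, so at least $n-D$ coordinates are $\pm1$.

The Borsuk–Ulam theorem states that a continuous map from this sphere to $\mathbb R^D$ takes equal values at some pair of antipodal points. Apply it to $\boldsymbol\xi\mapsto\boldsymbol u_\delta(\mathbf P_{\boldsymbol z(\boldsymbol\xi)})$, obtaining points $\pm\boldsymbol\xi_\delta$ with a common value $\bar{\boldsymbol u}_\delta$. Let $\delta\to0$ along a sequence with $\boldsymbol\xi_\delta\to\boldsymbol\xi$, and put $\boldsymbol z=\boldsymbol z(\boldsymbol\xi)$. By (6), for either sign and every fixed $\boldsymbol u$,
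$$L(\bar{\boldsymbol u}_\delta|\mathbf P_{\pm\boldsymbol z})\le(1+o(1))\big(L(\boldsymbol u|\mathbf P_{\pm\boldsymbol z(\boldsymbol\xi_\delta)})+\delta\big)\to L(\boldsymbol u|\mathbf P_{\pm\boldsymbol z}).$$
So $\bar{\boldsymbol u}_\delta$ is a minimizing sequence for both distributions. Adding the two calibration inequalities gives (5). □

**Lemma 2** (systematic sampling [8]). *Let $p_j\in[0,1]$ sum to an integer $s$. There is a random $s$-element set that contains each $j$ with probability $p_j$ and whose distribution is continuous in $\boldsymbol p$.*

*Proof.* Partition $[0,s)$ into consecutive half-open intervals of lengths $p_j$. Draw $\omega$ uniformly from $[0,1)$ and select the intervals containing $\omega,\omega+1,\dots,\omega+s-1$. □

## B Exact optimality

*Proof of Theorem 1.* Draw $s$ uniformly from $\{1,\dots,K\}$. Then draw $s$ labels by Lemma 2 with probabilities $s/m+\zeta_{s,j}$, where $\sum_j\zeta_{s,j}=0$. All sufficiently small $\boldsymbol\zeta$ are admissible, because $0<s/m<1$. By (1),
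$$\Delta_j(k)=B_k+\frac1K\sum_{s\le K}\theta_{\min\{k,s\}}\zeta_{s,j},$$
where $B_k$ depends on neither $j$ nor $\boldsymbol\zeta$.

The matrix $(\theta_{\min\{k,s\}})$ is invertible, since differencing consecutive rows makes it triangular with nonzero diagonal. Hence the $K$ vectors $(\Delta_j(k)-B_k)_j$ can be any small vectors with zero sum. In particular, their coordinates can be ordered independently, which proves the first claim.

Suppose that $D<n=K(m-1)$. Map $[-1,1]^n$ linearly and injectively into the admissible $\boldsymbol\zeta$. Lemma 1 gives $\boldsymbol z\ne\boldsymbol 0$, so for some $k$ the values $\Delta_j(k)$ are not all equal. Under either of $\mathbf P_{\pm\boldsymbol z}$, the utility $U_k(\sigma)$ is then nonconstant in $\sigma$ and has mean $W_kB_k$. The left side of (5) therefore exceeds $2W_kB_k$, while the right side equals $2W_kB_k$. This is a contradiction.

For the upper bound, apply the squared loss to the $K(m-1)$ targets $(y_j-y_m)N_k(\boldsymbol y)$, $j<m$. Their means $\Delta_j(k)-\Delta_m(k)$ determine the optimal orders. This construction also works for $K=m$. □

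## C The regret bound

*Proof of Theorem 3.* Fix a label $j$ with $\eta=\eta_j>0$. Conditionally on $y_j=1$, define
$$S(x)=\mathbf P(V>x),\qquad C(x)=\mathbb E(V-x)_+,\qquad f(x)=x+C(x).$$
The function $f$ is positive and nondecreasing, and $f'=1-S$ almost everywhere. By (1), $\Delta_j(k)=\eta f(\theta_k)$.

The surrogate regret splits as $R=\sum_jR_j$, with
$$R_j=(p-\eta)^2+\eta\sum_i(A_i+Q_i).$$
Here $A_i$ and $Q_i$ are the excess risks of $a_i$ and $q_i$, conditional on $y_j=1$.

*Values.* The risk of $a_i$ has derivative $a-f((1-\lambda_i)a)$. This derivative has slope in $[\lambda_i,1]$, is negative at 0, and is nonnegative at 1. Let $a_i^*$ be its unique zero. Put $e_i^*=(1-\lambda_i)a_i^*$ and $\delta=\max_i|a_i-a_i^*|$. The bounds on the slope give
$$|a_i-f(e_i)|\le\delta,\qquad \eta\delta^2\le2d^2R_j.\tag{7}$$

*Slopes.* The risk of $q_i$ has derivative $\lambda_i-S(q)$ almost everywhere. Call $i$ *wrong at $x$* if $[\![x<q_i]\!]\ne[\![S(x)>\lambda_i]\!]$. Then
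$$Q_i=\int_0^1|S(x)-\lambda_i|\,[\![i\text{ is wrong at }x]\!]\,dx.$$
We claim that
$$|\hat S(x)-S(x)|\le\frac{4\sqrt{S(x)}}d+\frac1{d^2}+\sum_{i\text{ wrong at }x}|S(x)-\lambda_i|.\tag{8}$$
Choose $l$ with $\lambda_l<S(x)\le\lambda_{l+1}$, or $l=0$ if $S(x)=0$. Correcting a wrong index $i\notin\{l,l+1\}$ changes $\hat S(x)$ by $\lambda_i-\lambda_{i-1}\le|S(x)-\lambda_i|$. Make all these corrections. If $l\ge1$, the corrected value and $S(x)$ both lie in $[\lambda_{l-1},\lambda_{l+1}]$, which has length $4l/d^2\le4\sqrt{S(x)}/d$. If $l=0$, both lie in $[0,d^{-2}]$. This proves (8).

*Between anchors.* Suppose that an interval $(x,x')\subseteq[0,1]$ contains no point $e_l^*$. We claim that
$$\int_x^{x'}\sqrt S\le\frac{2f(x')}d.\tag{9}$$
The continuous function $C/f$ takes values in $[0,1]$. If it equals $\lambda_l$ at a point $b$, with $l\ge1$, then $b=(1-\lambda_l)f(b)$. This gives $f(b)=a_l^*$ and $b=e_l^*$. Consequently, for some $l\ge1$, we have $\lambda_{l-1}\le C/f\le\lambda_l$ throughout $[x,x']$. Hence
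$$\int_x^{x'}S=C(x)-C(x')\le(\lambda_l-\lambda_{l-1})f(x').$$
Moreover, $x=f(x)-C(x)\ge(1/\lambda_l-1)C(x)\ge(1/\lambda_l-1)C(x')$, so
$$x'-x\le f(x')-\frac{C(x')}{\lambda_l}\le\frac{\lambda_l-\lambda_{l-1}}{\lambda_l}f(x').$$
Since $(\lambda_l-\lambda_{l-1})/\sqrt{\lambda_l}\le2/d$, the Cauchy–Schwarz inequality gives (9).

*Decoding.* Let $i$ be the index chosen at $\theta$. By (7),
$$|\hat f(\theta)-f(\theta)|\le\delta+\int_{e_i}^\theta|\hat S-S|.$$
The interval $(e_i,\theta)$ contains no $e_l$. Thus the possibly empty interval $J=(e_i+\delta,\theta-\delta)$ contains no $e_l^*$. The part of the integral outside $J$ is at most $2\delta$. On $J$ we use (8), (9) and $|J|\le\theta\le f(\theta)$ to obtain
$$|\hat f(\theta)-f(\theta)|\le\frac9{d^2}f(\theta)+3\delta+\sum_lQ_l.$$
Since $0\le\hat f\le2$, this inequality and (7) give
$$|\hat\Delta_j(k)-\Delta_j(k)|\le2|p-\eta|+\eta|\hat f(\theta_k)-f(\theta_k)|\le\frac9{d^2}\Delta_j(k)+7d\sqrt{R_j}+R_j.$$
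The final bound also holds if $\eta=0$, because then $\hat\Delta_j(k)\le2p=2\sqrt{R_j}$.

Sum these errors along any ranking with weights $w_r\le1$, and apply the Cauchy–Schwarz inequality. The estimated and true utilities differ by at most $9U_k^*/d^2+7d\sqrt{W_kR}+R$. As $\sigma_k$ maximizes the estimated utility, its regret is at most twice this amount. This proves the theorem for $R\le1$. For $R>1$ it follows from $U_k^*\le1$. □

## D Lower bounds for binary labels

*Proof of the lower bound in Theorem 2.* Form $M=\lfloor m/2\rfloor$ pairs of labels. In expressions with $\pm$, the two labels of a pair take opposite signs. A leftover label is not perturbed.

First we show that $D\ge M$. Let exactly one label be relevant, with probabilities $(1\pm z_i)/m$ in pair $i$. If $D<M$, Lemma 1 gives a vector with some $|z_i|=1$. For $k=1$, inequality (5) reads $4(1-\varepsilon)/m\le2/m$, contrary to $\varepsilon<1/2$.

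Now put
$$T=\Big\lfloor\min\Big\{\frac K6,\frac M{12},\frac1{15\sqrt\varepsilon}\Big\}\Big\rfloor.$$
Since $D\ge M\ge m/3\ge K/3$, it suffices to show that $D>MT/2$ whenever $T\ge1$.

Split the cardinalities $3T+1,\dots,6T$ into consecutive triples with centres $k_t=3T+3t-1$. For a centre $k=k_t$, put $a=\theta_{k-1}-\theta_k$ and $b=\theta_k-\theta_{k+1}$, and define
$$\beta_{k-1}=\frac b{a+b},\qquad\beta_k=-1,\qquad\beta_{k+1}=\frac a{a+b}.$$
Over this triple, $\sum_s\beta_s=\sum_s\beta_s\theta_s=0$. Hence the sum $\sum_s\beta_s\max\{\theta_{k'},\theta_s\}$ over the triple vanishes at every other centre $k'$. At $k'=k$ it equals $\gamma_t=ab/(a+b)$.

For $r\le s$ we have $w_r/w_s\le1+\log_2(s/r)$. Summing over $r$ and using $s^s/s!\le e^s$ gives $W_s\le3sw_s$. Since $a\ge b=\theta_kw_{k+1}/W_{k+1}$ and $k+1\le6T$,
$$\gamma_t\ge b/2\ge\theta_{k_t}/(36T).\tag{10}$$

For $\boldsymbol z\in[-1,1]^{M\times T}$, draw a cardinality $s\in\{3T+1,\dots,6T\}$ with probability $cm/s$, where $c$ normalizes. If $s$ lies in triple $t$, draw $s$ labels by Lemma 2 with probabilities $(s/m)(1\pm\beta_sz_{i,t})$ in pair $i$. These lie in $[0,1]$ because $s\le m/2$. By (1), the labels of pair $i$ have
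$$\Delta_j(k_t)=B_t\pm c\gamma_tz_{i,t},\qquad B_t=c\sum_{s=3T+1}^{6T}\max\{\theta_{k_t},\theta_s\}\le6Tc\,\theta_{k_t}.$$
The last step uses $W_{k_t}\le2W_s$. With (10), we get $c\gamma_t/B_t\ge1/(216T^2)$.

Suppose that $D\le MT/2$. Lemma 1 gives $\boldsymbol z$ and an index $t$ such that $|z_{i,t}|=1$ for at least $M/2\ge k_t$ pairs. At cutoff $k_t$, both optima in (5) equal $W_{k_t}(B_t+c\gamma_t)$. The right side equals $2W_{k_t}B_t$. It follows that
$$\varepsilon\ge\frac1{216T^2+1}>\frac1{225T^2}\ge\varepsilon,$$
a contradiction. □

*Proof of Theorem 4.* Use the same triples with $T=2d$. We may assume that $6T\le\min\{K,M/2\}$, since otherwise $d=\Omega(K)$. The equations
$$\sum_tz_t\sum_{s\text{ in triple }t}\beta_sg_l(s)=0\qquad(l=1,\dots,d)$$
define a subspace of $\mathbb R^T$ of dimension at least $T/2$. The orthogonal projection onto it has a diagonal entry of at least $1/2$, say in position $t^*$. The corresponding column $\boldsymbol z$ satisfies $z_{t^*}=\|\boldsymbol z\|_2^2\ge1/2$, and therefore $z_{t^*}\ge\|\boldsymbol z\|_1/\sqrt{2T}$.

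By Lemma 2, there is a distribution with
$$\mathbf P(y_j=1,|\boldsymbol y|=s)=c\,(|z_t|\pm\beta_sz_t)$$
in every pair, for $s$ in triple $t$. Replacing $\boldsymbol z$ by $-\boldsymbol z$ leaves the observed statistics unchanged, so (5) holds. At $k=k_{t^*}$ we have $\Delta_j(k)=B\pm c\gamma_{t^*}z_{t^*}$, with $B\le6c\theta_k\|\boldsymbol z\|_1$. As above, (10) yields $\varepsilon\ge1/(216T\sqrt{2T}+1)$. □

## E Graded labels

*Proof of Theorem 5. Upper bound.* For each label $j$, estimate $\Delta_j(1)$ and $\Delta_j(K)$ with the squared loss. For each threshold $\tau=(1+\varepsilon)^i\le2G$, $i\ge1$, consider the two sequences
$$s_k(\boldsymbol y)=y_j(W_kN_k-\tau N_1)\qquad\text{and}\qquad s_k(\boldsymbol y)=y_j(\tau N_K-N_k).$$
Both are nondecreasing in $k$. For each sequence add one score $b\in[0,K]$, with a nonnegative piecewise linear loss of slope $s_k(\boldsymbol y)$ on $[k-1,k]$. This loss is convex. The total dimension is $O(m\varepsilon^{-1}\log G)$.

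Declare that $\mathbb Es_k\ge0$ if $b<k-1/2$, and that $\mathbb Es_k\le0$ otherwise. A false declaration incurs excess risk at least $|\mathbb Es_k|/2>0$. Along a minimizing sequence, all declarations are therefore eventually true.

The declarations supply lower bounds on $\Delta_j(k)$ of the forms $\tau\Delta_j(1)/W_k$ and $\tau\Delta_j(K)$. By (2), both forms are also valid with $\tau=1$. Let $\hat\Delta_j(k)$ be the largest of these bounds, computed from the estimates of $\Delta_j(1)$ and $\Delta_j(K)$.

If $\Delta_j(k)>0$, then (2) and (3) show that one of the ratios $W_k\Delta_j(k)/\Delta_j(1)$ and $\Delta_j(k)/\Delta_j(K)$ lies in $[1,2G]$. Every threshold strictly below that ratio eventually supplies its bound. Thus, for every label,
$$\Delta_j(k)/(1+\varepsilon)-o(1)\le\hat\Delta_j(k)\le\Delta_j(k)+o(1),$$
and sorting these estimates is $\varepsilon$-calibrated.

*Lower bound.* Put $\delta=12\varepsilon$, $\kappa=1+3\delta\le2$ and $T=\lfloor\log_\kappa G\rfloor=\Omega(\varepsilon^{-1}\log G)$. Since $W_s\to\infty$, there are integers $s_1<\dots<s_{T+1}$ with $GW_{s_t}\le\varepsilon W_{s_{t+1}}$. Put $n=\lceil G^2s_{T+1}\rceil$ and $K_0=8n$. Form $M=\lfloor m/4\rfloor\ge2n$ pairs, and call the remaining labels the background.

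For $\boldsymbol z\in[-1,1]^{M\times T}$ and a label $j$ in pair $i$, define
$$\Pi_{0,j}=0,\qquad\Pi_{t,j}=\kappa^t(1\pm\delta z_{i,t})\quad(1\le t\le T),\qquad\Pi_{T+1,j}=\kappa^{T+1}.$$
Let $\pi_{l,j}=\Pi_{l,j}-\Pi_{l-1,j}$, and let $\pi_l$ be its value at $\boldsymbol z=\boldsymbol 0$. Since $\delta(\kappa+1)\le\kappa-1$, we have $0\le\pi_{l,j}\le2\pi_l$.

Draw a type $l\in\{1,\dots,T+1\}$ with probability $\pi_l/\kappa^{T+1}$. Give gain $G$ to $s_l$ uniformly chosen background labels. Give gain 1 to $n$ paired labels, drawn by Lemma 2 with probabilities $n\pi_{l,j}/(2M\pi_l)$. The probability of type $l$ together with $y_j=1$ is then $c\pi_{l,j}$, where $c=n/(2M\kappa^{T+1})$.

At the cutoff $k=s_{t+1}$, the value $W_kN_k(\boldsymbol y)$ equals $1/G$ for types $l>t$ and lies in $[1-\varepsilon,1]$ for types $l\le t$. Hence, for a paired label, $W_k\Delta_j(k)$ lies between $1-\varepsilon$ and 1 times
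$$c\big(B_t\pm\delta(1-1/G)\kappa^tz_{i,t}\big),\qquad B_t=(1-1/G)\kappa^t+\kappa^{T+1}/G.$$
As $\kappa^T\le G$ and $G\ge2$, we have $B_t\le3(1-1/G)\kappa^t$. For a background label,
$$W_k\Delta_j(k)\le\frac{Gs_{T+1}}{2M}\le\frac n{2MG}\le cB_t.$$

Suppose that $D\le MT/2$. Lemma 1 gives an index $t$ with $|z_{i,t}|=1$ for at least $M/2\ge s_{t+1}$ pairs. At $k=s_{t+1}$, both optima in (5) are at least $(1-\varepsilon)(1+\delta/3)cB_t$. The right side is at most $2cB_t$. This contradicts $(1-\varepsilon)^2(1+4\varepsilon)>1$. □

## F A single ranking

**Lemma 3.** *Fix positive weights $\omega_1,\dots,\omega_i$, and let $F(\sigma,k)=\sum_{r\le i}\omega_r\Delta_{\sigma(r)}(k)$ and $F(k)=\max_\sigma F(\sigma,k)$. Let $0<\delta\le1$ and $k_1\le K$. The cutoffs $k_1,\dots,K$ can be split into at most $2+\log_{1+\delta}(2H/\delta)$ consecutive intervals, each with one list satisfying $F(\sigma,k)\ge F(k)/(1+\delta)$ throughout the interval. The $t$-th interval starts at a cutoff $k_t\ge(1+\delta)^{t-1}k_1$.*

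*Proof.* The function $F(k)$ inherits (2) and (3). If $F(k_t)\le(1+\delta)F(K)$, the list optimal at $K$ serves all remaining cutoffs, and we stop. Otherwise, use the list optimal at $k_t$ until the first cutoff $k_{t+1}$ at which it fails, if there is one. By (2),
$$W_{k_{t+1}}F(k_{t+1})>(1+\delta)W_{k_t}F(k_t).$$
Since $F(k)$ and $W_k/k$ are nonincreasing, $k_{t+1}>(1+\delta)k_t$.

Whenever $F(k_t)>(1+\delta)F(K)$, inequality (3) gives $W_{k_t}F(k_t)\le2GF(1)/\delta$. Also, $F(1)\le W_kF(k)\le KF(1)$ for all $k\le K$. Each such step therefore has $(1+\delta)^{t-1}\le2H/\delta$. □

We also need two properties of the discount. For positive integers $a$ and $r$,
$$w_{ar}\ge w_aw_r,\qquad\text{and}\qquad w_{ar}\ge w_r/2\ \text{ if }r\ge a.\tag{11}$$
For the first, put $\alpha=\log_2(a+1)\ge1$. The quotient $((1+r)^\alpha-1)/r$ is nondecreasing in $r$ and equals $a$ at $r=1$, so $ar+1\le(r+1)^\alpha$. For the second, use $ar+1\le(r+1)^2$.

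*Proof of Theorem 7. A deterministic ranking.* For each power of two $i\le K$, apply Lemma 3 with $i$ unit weights, $\delta=1$ and $k_1=i$. This gives $i$-element sets $A_{i,t}$ with $t\le n_0=\lceil3+\log_2H\rceil$. The ranking $\sigma^\circ$ lists these sets in order of increasing $it^2$, skipping repeated labels, and then lists the remaining labels. The sets with $it^2\le X$ have total size at most $\sum_t2X/t^2\le4X$. Thus $A_{i,t}$ appears within the first $4it^2$ positions.

Fix $k$, and let $\Delta_{(1)}\ge\Delta_{(2)}\ge\cdots$ be the sorted values $\Delta_j(k)$. Put
$$B_r=\sum_{p\le r}\Delta_{(p)},\qquad Z_r=\sum_{p\le r}\Delta_{\sigma^\circ(p)}(k),\qquad\Lambda=4\min\{n_0,\lceil1+\log_2k\rceil\}^2.$$
We claim that, for an absolute constant $c>0$,
$$Z_{\min\{k,\Lambda r\}}\ge cB_r\qquad(1\le r\le k).\tag{12}$$

If $k<512$, the first label suffices. It is optimal within a factor 2 at cutoff 1, so (2) gives $Z_1\ge B_1/(2k)\ge B_r/(2k^2)$.

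If $k\ge512$, let $i$ be the largest power of two not exceeding $\max\{1,r/512\}$. Let $A_{i,t}$ be the set serving cutoff $k$. Then $k/i\ge512$ and $t\le1+\log_2(k/i)$, which imply $4it^2\le k$. Also $4it^2\le\Lambda r$. The set has value at least $B_i/2\ge B_r/2048$. This proves (12).

For $x\in(0,1)$, let $p(x)=\#\{p\le k:w_p>x\}$ and $r(x)=\#\{r\le k:w_{\Lambda r}>x\}$. Then $p(x)\ge\min\{k,\Lambda r(x)\}$, so
$$U_k(\sigma^\circ)=\int_0^1Z_{p(x)}\,dx\ge c\int_0^1B_{r(x)}\,dx=c\sum_{r\le k}w_{\Lambda r}\Delta_{(r)}.\tag{13}$$
By (11), $U_k(\sigma^\circ)\ge cw_\Lambda U_k^*$. This proves the deterministic claim.

*The sharp upper bound.* Let $H$ be large. Put $\ell=4n_0^2$, $\delta=1/\log_2n_0$ and
$$n=\lceil2+\log_{1+\delta}(2H/\delta)\rceil=O(\log H\log\log H).$$
For $k<n\ell$ we have $\Lambda=O((\log\log H)^2)$. At these cutoffs $\sigma^\circ$ attains a factor $\rho_1=O(\log\log\log H)$, and we may take $\rho_1\ge2/c$. If $K<n\ell$, we are done.

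Otherwise, apply Lemma 3 with this $\delta$, the weights $w_1,\dots,w_\ell$, and $k_1=1$. Let $\sigma'$ merge the resulting lists in round-robin order, skipping repeats. The $r$-th entry of each list appears by position $nr$. Put $\rho_2=(1+\delta)\log_2(n+1)$. For $k\ge n\ell$, inequalities (11) and (13) give
$$\rho_2U_k(\sigma')\ge\sum_{r\le\ell}w_r\Delta_{(r)},\qquad\rho_1U_k(\sigma^\circ)\ge\sum_{\ell<r\le k}w_r\Delta_{(r)}.$$
Choose $\sigma^\circ$ and $\sigma'$ with probabilities proportional to $\rho_1$ and $\rho_2$. At every cutoff this attains the factor
$$\rho_1+\rho_2=\log_2\log_2H+O(\log\log\log H).$$

*Lower bound.* Now take $n=\lfloor c'\log H/\log\log H\rfloor$ and $g=n^{2n}$. For a small absolute constant $c'>0$ and large $H$, we have $g\le G$ and $2g^2\le W_K$. For $t=1,\dots,n$, choose $s_t$ and $k_t\le K$ with
$$W_{s_t}\in[n^{2t},2n^{2t}],\qquad W_{k_t}\in[gn^{2t},2gn^{2t}].$$

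There are $n$ special labels, and the others form the background. With probability $p_t$ proportional to $n^t$, give gain $g$ to special label $t$ and to $s_t-1$ background labels, and give gain 1 to $K$ further background labels. The background labels are chosen uniformly, so their values $\Delta_j(k)$ tend to zero as $m\to\infty$.

Put $x=W_{k_l}/W_{s_t}$. This number is at least 1 and lies within a factor 2 of $gn^{2(l-t)}$. We have
$$W_{k_l}\Delta_t(k_l)=p_t\frac{gx}{x+g-1}\in\Big[\tfrac12p_t\min\{x,g\},\ p_t\min\{x,g\}\Big].$$
It follows that $\Delta_t(k_l)\le8n^{-|t-l|}\Delta_l(k_l)$ for $t\ne l$. Also $U_{k_l}^*\ge\Delta_l(k_l)$. The special labels occupy distinct positions, so every ranking satisfies
$$\frac1n\sum_{l=1}^n\frac{U_{k_l}(\sigma)}{U_{k_l}^*}\le\frac{W_n}n+\frac{16}{n-1}+o(1)\qquad(m\to\infty),$$
uniformly in $\sigma$. The same bound holds in expectation for a random ranking. Since $W_n=(1+O(1/\log n))\,n/\log_2n$, we conclude that
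$$\rho(G,K)\ge\log_2n-O(1)=\log_2\log_2H-O(\log\log\log H).\qquad□$$
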